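# A List-Size Threshold for Successive Cancellation List Decoding on Symmetric Channels and Its Exact Exponent for Constant-Rate Reed–Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coşkun and Pfister bounded the expected logarithm of the rank of the correct path at stage $m$ of successive cancellation list (SCL) decoding by a conditional entropy $\bar D_m$. We strengthen their theorem to a two-sided threshold for the decoder itself. For every binary linear code of length $N=2^n$ and every binary memoryless symmetric (BMS) channel, the probability of losing the correct path falls from nearly one to nearly zero at $\log_2L=\max_m\bar D_m\pm O(\sqrt{N\log N})$, where $L$ is the list size.

We then locate this threshold. For uniformly random dynamic frozen bits, density evolution gives it with an expected error of $O(\sqrt{N\log N})$. For Reed–Muller (RM) codes of limiting rate $R\in(0,1)$ on a noisy BMS channel $W$, it equals $(\Lambda(W,R)+o(1))N$, where $\Lambda(W,R)>0$ is a Legendre transform of the cumulative bit-channel capacity. With a smaller list-size exponent, decoding succeeds with exponentially small probability. With a larger one, the block error probability is within a factor $1+e^{-\Omega(N)}$ of that of maximum-likelihood decoding. The same exponent holds for almost all dynamic RM codes, and for all polarization-adjusted convolutional codes with the RM rate profile and memory $N^{o(1)}$.

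*Index terms:* Successive cancellation list decoding, Reed–Muller codes, polar codes, dynamic frozen bits, strong converse.

## I. Introduction

Successive cancellation list (SCL) decoding [1], [2] is the standard way to move polar codes [3] and Reed–Muller (RM) codes towards their maximum-likelihood (ML) performance. Its cost is essentially proportional to the list size $L$. One would therefore like to know how large $L$ must be for a given code and channel.

Coşkun and Pfister [4] related this question to the conditional entropy $\bar D_m$ of the first $m$ input bits, given the channel output and the frozen bits met so far. Their main theorem shows that, on a binary memoryless symmetric (BMS) channel, $\bar D_m$ bounds the expected logarithm of the number of paths at least as likely as the correct one. They also give computable upper and lower bounds on $\bar D_m$. As they point out, a bound on this mean does not control rare events. They leave open the limit of $\bar D_{wN}/N$ for dynamic RM (dRM) codes, and they observe that RM codes behave similarly in simulations.

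The bounds of [4] have since been refined for code design [5], [6], and other bounds and models for path loss appear in [7], [8]. The channel-independent list sizes of [9], [10] are $2^{(R-o(1))N}$ for RM codes of rate $R$. In the other direction, Ivanov and Urbanke [11] showed that RM codes need exponential lists when $R$ exceeds the capacity of the synthetic channel $W^-$. To our knowledge, the exponent has not been determined, even for the binary erasure channel (BEC).

We first show that $\max_m\bar D_m$ is a threshold for $\log_2L$, with a window of width $O(\sqrt{N\log N})$, for every linear code of length $N=2^n$ and every BMS channel (Theorem 1). We then show that the known lower bound on $\bar D_m$ is tight up to $o(N)$, both on average for random dynamic frozen bits (Theorem 2) and for RM codes (Theorem 3). This gives the limit asked for in [4]. For RM codes of limiting rate $R\in(0,1)$ on a noisy BMS channel $W$, it also gives the exact list-size exponent (Theorem 4),

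$$\Lambda(W,R)=\max_{0\le w\le1}\{Rw-\Phi_W(w)\},\qquad \Phi_W(w)=\lim_{N\to\infty}\frac1N\sum_{i\le wN}I\big(W_N^{(i)}\big).\tag{1}$$

The main difficulty is the upper bound for RM codes, which offer no randomness to average over. At an intermediate stage, the decoder faces many nested RM codes that share a vector channel. We bound their entropy by a maximum over the subspaces of the input alphabet. This step adapts the nesting and boosting arguments of Reeves and Pfister [12]–[14] and of Abbe and Sandon [15], together with the two-user argument of Abdelhadi *et al.* [16]. We then use a cyclic symmetry of the polar transform to show that the maximum is attained on one of the subspaces that successive cancellation visits.

Section II fixes the notation. Section III proves the threshold and treats random dynamic frozen bits. Section IV determines the exponent for RM codes. Section V gives a numerical example, and Section VI concludes.

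## II. Background

Logarithms are binary unless written $\ln$. We write $[N]=\{1,\dots,N\}$, $(j,m]=\{j+1,\dots,m\}$ and $u_1^m=(u_1,\dots,u_m)$. The number of ones in the binary expansion of $i$ is $\mathrm{wt}(i)$, and $h_2$ is the binary entropy function.

Every BMS channel $W$ is equivalent to a mixture of binary symmetric channels [17, Ch. 4]. We therefore take the output to be

$$Y_i=(P_i,\;X_i+E_i),$$

where the pairs $(P_i,E_i)\in[0,\frac12]\times\mathbb F_2$ are i.i.d., independent of the input, and satisfy $\Pr(E_i=1\mid P_i)=P_i$. Let $\pi$ be the conditional law of $E=E_1^N$ given $P=P_1^N$. The channel is *noisy* if $I(W)<1$, or equivalently $\mathbb E P_1>0$.

### A. Polar and Reed–Muller Codes

Let $N=2^n$ with $n\ge1$, and let $\boldsymbol G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$. Bit reversal only permutes the code positions, so we omit it. Define

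$$\mathcal T_m=\{u\boldsymbol G_N:u_1^m=0\},\qquad 0\le m\le N.$$

For uniform $U$ and $X=U\boldsymbol G_N$, the $i$th bit-channel $W_N^{(i)}$ has capacity $I_N^{(i)}=I(U_i;Y,U_1^{i-1})$. By [3],

$$I_{2N}^{(2i-1)}+I_{2N}^{(2i)}=2I_N^{(i)}.\tag{2}$$

The two halves of the sequence $(I_N^{(i)})_i$ are the length-$N/2$ sequences of $W^-$ and $W^+$. Since $W^-$ is degraded with respect to $W^+$, and polarization preserves degradation, we have $I_N^{(i)}\le I_N^{(i+N/2)}$ for $i\le N/2$.

The *RM profile* of order $r$ is $\mathcal A=\{i\in[N]:\mathrm{wt}(i-1)\ge n-r\}$. The corresponding rows of $\boldsymbol G_N$ span $\mathrm{RM}(r,n)$, the code of polynomials of degree at most $r$ on $\mathbb F_2^n$. Its rate is $R(r,n)=\Pr(\mathrm{Bin}(n,\frac12)\le r)$. Every point mass of $\mathrm{Bin}(\nu,\frac12)$ is at most $\nu^{-1/2}$, so

$$0\le R(r,\nu)-R(r-1,\nu)\le\frac1{\sqrt\nu},\qquad 0\le R(r,\nu)-R(r,\nu+1)\le\frac1{2\sqrt\nu}.\tag{3}$$

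### B. Precoding and Dynamic Frozen Bits

By Gaussian elimination, every binary linear code of length $N$ has the form

$$\mathcal C=\{v\boldsymbol\Theta\boldsymbol G_N:v_{\mathcal F}=0\},\qquad \mathcal F=[N]\setminus\mathcal A,$$

for an information set $\mathcal A$ and a unit upper triangular *precoder* $\boldsymbol\Theta$. The precoder has *memory* at most $\mu$ if $\Theta_{ij}=0$ for $j>i+\mu$. Toeplitz precoders give polarization-adjusted convolutional (PAC) codes [18].

With *uniformly random dynamic frozen bits* [19], [4], one sets $u_j=\sum_{i\in\mathcal A,\,i<j}\Theta_{ij}u_i$ for $j\in\mathcal F$, with independent uniform coefficients. For the RM profile this is the dRM ensemble [20].

### C. Successive Cancellation List Decoding

Put $\mathcal C_m=\mathcal C+\mathcal T_m$. A path $\tilde u_1^m$ is *valid* if its continuations $\tilde u$ satisfy $\tilde u\boldsymbol G_N\in\mathcal C_m$. Its metric is the sum of the likelihoods of all its continuations. If $U\boldsymbol G_N$ is sent, the metric is

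$$Q_m(\tilde u_1^m)=\pi\big(E+(\tilde u+U)\boldsymbol G_N+\mathcal T_m\big).\tag{4}$$

At stage $m$, the decoder forms all valid extensions of its paths and keeps the $L$ with the largest metrics, or all of them if there are fewer. After stage $N$, it outputs the best path. Ties are broken uniformly at random, here and in ML decoding.

Let $P_{\rm loss}(L)$ be the probability that the correct path is missing from the final list. If it is present, it competes with only a subset of the codewords. Hence the block error probabilities satisfy

$$\max\{P_{\rm ML},P_{\rm loss}(L)\}\le P_{\rm SCL}(L)\le P_{\rm ML}+P_{\rm loss}(L).\tag{5}$$

## III. Analysis of the List Decoder

### A. Entropies of Nested Codes

For a subspace $\mathcal V\subseteq\mathbb F_2^N$ and $X$ uniform on $\mathcal V$, let

$$h(\mathcal V)=H(X\mid Y),\qquad \iota(\mathcal V)=I(X;Y)=\dim\mathcal V-h(\mathcal V).$$

For a subspace $\mathcal V'\subseteq\mathcal V$, the posterior probability of the coset $X+\mathcal V'$ is $2^{-J(\mathcal V,\mathcal V')}$, where

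$$J(\mathcal V,\mathcal V')=\log\frac{\pi(E+\mathcal V)}{\pi(E+\mathcal V')}.$$

Taking expectations gives

$$h(\mathcal V)=H(E\mid P)-H(E+\mathcal V\mid P),\tag{6}$$

$$H(X+\mathcal V'\mid Y)=\mathbb EJ(\mathcal V,\mathcal V')=h(\mathcal V)-h(\mathcal V').\tag{7}$$

In particular, $I_N^{(i)}=\iota(\mathcal T_{i-1})-\iota(\mathcal T_i)$.

**Lemma 1.** Both $h$ and $\iota$ are nondecreasing under inclusion, and

$$h(\mathcal V_1+\mathcal V_2)+h(\mathcal V_1\cap\mathcal V_2)\ge h(\mathcal V_1)+h(\mathcal V_2).$$

*Proof.* The entropy in (7) lies between $0$ and $\dim\mathcal V-\dim\mathcal V'$, which gives monotonicity. The cosets $E+\mathcal V_1$ and $E+\mathcal V_2$ together determine $E+(\mathcal V_1\cap\mathcal V_2)$, and each of them determines $E+(\mathcal V_1+\mathcal V_2)$. The inequality follows from (6) and the submodularity of entropy. ∎

The entropy studied in [4] is that of $U_1^m$ given $Y$, when only the frozen constraints up to stage $m$ are imposed. In our notation,

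$$\bar D_m=\mathbb EJ_m=h(\mathcal C_m)-h(\mathcal T_m),\qquad J_m=J(\mathcal C_m,\mathcal T_m).\tag{8}$$

When $m$ increases by one, each of $h(\mathcal C_m)$ and $h(\mathcal T_m)$ decreases by an amount in $[0,1]$. Thus $|\bar D_m-\bar D_{m-1}|\le1$.

### B. Concentration

The martingale argument of [4] covers the BEC and channels whose transition probabilities are bounded away from zero. We remove this restriction by treating the errors and the reliabilities separately.

**Proposition 1.** Let $J=J(\mathcal V,\mathcal V')$ for subspaces $\mathcal V'\subseteq\mathcal V\subseteq\mathbb F_2^N$. On every BMS channel,

$$\mathbb Ee^{s(J-\mathbb EJ)}\le e^{9Ns^2}\qquad\text{for }|s|\le\tfrac13.\tag{9}$$

For $0\le t\le N$, each of the events $J\ge\mathbb EJ+t$ and $J\le\mathbb EJ-t$ has probability at most $e^{-t^2/(36N)}$.

*Proof.* First condition on $P$. Coordinates with $P_i=0$ are deterministic. For the others, let $a_i=\ln((1-P_i)/P_i)$. Flipping $E_i$ multiplies each of $\pi(E+\mathcal V)$ and $\pi(E+\mathcal V')$ by a factor in $[e^{-a_i},e^{a_i}]$. The Doob martingale of $J\ln2$ therefore has increments $(E_i-P_i)\beta_i$, where $\beta_i$ is determined by $E_1^{i-1}$ and $|\beta_i|\le2a_i$. For $|\sigma|\le\frac12$,

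$$\mathbb E\big[e^{\sigma(E_i-P_i)\beta_i}\mid P,E_1^{i-1}\big]\le\exp\big(P_i(e^{\sigma\beta_i}-1-\sigma\beta_i)\big)\le\exp(4\sigma^2P_ie^{a_i})\le e^{4\sigma^2}.$$

The middle step uses the power series and $(2|\sigma|)^j\le4\sigma^2$ for $j\ge2$. Taking $\sigma=s/\ln2$ gives

$$\mathbb E\big[e^{s(J-\mathbb E[J\mid P])}\mid P\big]\le\exp\big(4Ns^2/(\ln2)^2\big).$$

Next,

$$\mathbb E[J\mid P=p]=H(E+\mathcal V'\mid P=p)-H(E+\mathcal V\mid P=p).$$

Conditioning either entropy on $E_i$ lowers it by at most one, to a value that does not depend on $p_i$. So changing $p_i$ changes $\mathbb E[J\mid P=p]$ by at most two. The bounded-differences estimate [21] gives

$$\mathbb Ee^{s(\mathbb E[J\mid P]-\mathbb EJ)}\le e^{Ns^2/2}.$$

Since $4/(\ln2)^2+\frac12<9$, this proves (9). The tail bounds follow from Markov's inequality with $s=\pm t/(18N)$. ∎

### C. A Threshold for the List Size

For $0<\alpha\le1$, let $\mathcal S_\alpha^{(m)}$ be the set of valid paths with $Q_m(\tilde u_1^m)\ge\alpha Q_m(U_1^m)$. Put $D^*=\max_m\bar D_m$. The upper bound in (10) below is [4, Thm. 1].

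**Theorem 1.** Consider any binary linear code of length $N=2^n$ on any BMS channel, and let $0\le t\le N$.

(a) For all $m\in[N]$ and $\alpha\in(0,1]$,

$$\bar D_m-\log(m+1)\le\mathbb E\log|\mathcal S_\alpha^{(m)}|\le\bar D_m+\log\alpha^{-1}.\tag{10}$$

Moreover, with probability at least $1-3e^{-t^2/(144N)}$,

$$\bar D_m-t\le\log|\mathcal S_\alpha^{(m)}|\le\bar D_m+\log\alpha^{-1}+t.$$

(b) If $\log L\ge D^*+t$, then $P_{\rm loss}(L)\le Ne^{-t^2/(36N)}$.

(c) If $\log L\le D^*-t$, then $P_{\rm loss}(L)\ge1-2e^{-t^2/(144N)}$.

*Proof.* Describe each path by its difference from the transmitted one. By (4) and linearity, the first $m$ stages then have the same law for every transmitted word in $\mathcal C_m$. When studying these stages we may therefore take $X$ uniform on $\mathcal C_m$. In that case the normalized metrics are posterior probabilities, and the correct path has posterior probability $2^{-J_m}$.

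As in [4], posterior probabilities sum to one, so

$$|\mathcal S_\alpha^{(m)}|\le\alpha^{-1}2^{J_m}.$$

Together with Proposition 1, this gives both upper bounds in (a). If the correct path is pruned at stage $m$, then $|\mathcal S_1^{(m)}|>L$, and so $J_m>\log L$. A union bound over $m$ proves (b).

For the converse we use the usual information-spectrum argument [22]. Let $\mathcal L$ be any list of at most $2^{\bar D_m-t}$ paths, computed from $Y$ and independent randomness. Its members with posterior probability below $2^{-\bar D_m+t/2}$ have total posterior probability at most $2^{-t/2}$. Hence

$$\Pr(U_1^m\in\mathcal L)\le\Pr(J_m\le\bar D_m-t/2)+2^{-t/2}\le2e^{-t^2/(144N)}.\tag{11}$$

Applying (11) to the decoder's list at a stage with $\bar D_m=D^*$ proves (c). Applying it to the $\lfloor2^{\bar D_m-t}\rfloor$ most likely valid paths proves the lower tail bound in (a).

Finally, order the valid paths by decreasing metric, resolving ties lexicographically, and let $K$ be the position of $U_1^m$. Then $K\le|\mathcal S_\alpha^{(m)}|$. Gibbs' inequality, with reference probabilities proportional to $1/k$, gives

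$$\bar D_m\le H(K)\le\mathbb E\log K+\log\sum_{k\le2^m}\frac1k\le\mathbb E\log K+\log(m+1).\qquad∎$$

*Remark 1.* In general the window cannot be narrowed below order $\sqrt N$. For the rate-one code on a BEC, $J_N$ is the number of erasures and $D^*$ is its mean. The central limit theorem then gives $P_{\rm loss}\ge\frac12-o(1)$ when $\log L=D^*+o(\sqrt N)$.

### D. Random Dynamic Frozen Bits

Define

$$\tilde D_m=\max_{0\le j\le m}\sum_{i=j+1}^m\big(\mathbb 1_{\mathcal A}(i)-I_N^{(i)}\big).\tag{12}$$

Equivalently, $\tilde D_0=0$ and $\tilde D_m=\max\{0,\tilde D_{m-1}+\mathbb 1_{\mathcal A}(m)-I_N^{(m)}\}$. This is the lower bound of [4], in the form stated in [6, Eq. (5)]. The new part of the next theorem is the matching upper bound.

**Theorem 2.** Fix any information set $\mathcal A$ and any BMS channel. For every precoder and every $m$, we have $\bar D_m\ge\tilde D_m$. For uniformly random dynamic frozen bits,

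$$\mathbb E_{\mathcal C}\max_{m\in[N]}\big(\bar D_m-\tilde D_m\big)\le8\sqrt{N\log N}.$$

*Proof.* For $j\le m$, let $\mathcal V=\mathcal C_m\cap\mathcal T_j$. Then $\dim\mathcal V-\dim\mathcal T_m=|\mathcal A\cap(j,m]|$. By Lemma 1,

$$\bar D_m\ge h(\mathcal V)-h(\mathcal T_m)\ge|\mathcal A\cap(j,m]|-\big(\iota(\mathcal T_j)-\iota(\mathcal T_m)\big).$$

Maximizing over $j$ gives the lower bound.

For the upper bound, we group paths by where they leave the correct one, as is usual for random tree codes. Consider a difference path of length $m$ whose first one is in position $j+1$. It is never valid if $j+1\in\mathcal F$. Otherwise it is valid with probability $2^{-|\mathcal F\cap(j,m]|}$. Its coset of $\mathcal T_m$ lies in $\mathcal T_j$. So, for fixed $(P,E)$,

$$\mathbb E_{\mathcal C}2^{J_m}\le\sum_{j=0}^m2^{J(\mathcal T_j,\mathcal T_m)-|\mathcal F\cap(j,m]|},$$

where the term $j=m$ accounts for the correct path. The mean of the $j$th exponent is the $j$th sum in (12), which is at most $\tilde D_m$.

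Put $\xi_{j,m}=J(\mathcal T_j,\mathcal T_m)-\mathbb EJ(\mathcal T_j,\mathcal T_m)$. For $0<s\le\frac13$,

$$\begin{aligned}\mathbb E_{\mathcal C}\max_m(\bar D_m-\tilde D_m)&\le\mathbb E\,\mathbb E_{\mathcal C}\log\sum_m2^{J_m-\tilde D_m}\overset{\rm(i)}\le\mathbb E\log\sum_{j,m}2^{\xi_{j,m}}\\&\overset{\rm(ii)}\le\frac1s\,\mathbb E\ln\sum_{j,m}e^{s\xi_{j,m}}\overset{\rm(iii)}\le\frac{n\ln5}s+9Ns.\end{aligned}$$

Here (i) is Jensen's inequality. Step (ii) holds because $s^{-1}\ln\sum e^{s\xi}$ is nonincreasing in $s$ and $s<\ln2$. Step (iii) uses Jensen's inequality and (9), as there are $N(N+3)/2\le5^n$ pairs $(j,m)$. The choice $s=\frac13\sqrt{n\ln5/N}$ gives $6\sqrt{Nn\ln5}\le8\sqrt{Nn}$. ∎

## IV. The List-Size Exponent of Reed–Muller Codes

### A. The Limiting Curve

By (2), the values $\Phi_W(j/N)=N^{-1}\sum_{i\le j}I_N^{(i)}$ are consistent as $N$ varies. They extend to a nondecreasing 1-Lipschitz function on $[0,1]$, which is the function in (1). For $R\in[0,1]$, put

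$$\gamma(w)=Rw-\Phi_W(w),\qquad \delta_R(w)=\max_{0\le v\le w}\{\gamma(w)-\gamma(v)\}.$$

**Lemma 2.** The function $\delta_R(w)$ is 1-Lipschitz in each of $R$ and $w$, and $\max_w\delta_R(w)=\Lambda(W,R)$. If $R>0$ and $W$ is noisy, then $\Lambda(W,R)>0$.

*Proof.* The Lipschitz property in $R$ is immediate. For $w<w'$,

$$\delta_R(w')=\max\Big\{\delta_R(w)+\gamma(w')-\gamma(w),\ \max_{w\le v\le w'}\big(\gamma(w')-\gamma(v)\big)\Big\}.$$

Since $\gamma$ is 1-Lipschitz and $\delta_R(w)\ge0$, this is within $w'-w$ of $\delta_R(w)$.

We claim that, among cyclic intervals of $l$ indices in $[N]$, the interval $[l]$ has the least total capacity. We use induction on $N$, for all BMS channels at once; the case $N=1$ is trivial.

- If $l\le N/2$, reduce the indices modulo $N/2$. This does not increase the total and yields a cyclic interval in $[N/2]$. Now apply the hypothesis to $W^-$.
- If $l>N/2$, every residue modulo $N/2$ occurs, and those occurring twice form a cyclic interval $\mathcal J$ of length $l-N/2$. The total is at least $\sum_{i\le N/2}I_N^{(i)}+\sum_{i\in\mathcal J}I_N^{(i+N/2)}$. Now apply the hypothesis to $W^+$.

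The claim gives $\Phi_W(w)-\Phi_W(v)\ge\Phi_W(w-v)$, that is, $\gamma(w)-\gamma(v)\le\gamma(w-v)$. Hence $\max\delta_R=\max\gamma=\Lambda(W,R)$.

Finally, $U_1$ is the parity of $X$, and $1-h_2(p)\le(1-2p)^2$. Hence $I_N^{(1)}\le(\mathbb E(1-2P_1)^2)^N$, which tends to zero for noisy $W$. So $\gamma(1/N)=(R-I_N^{(1)})/N>0$ for large $N$. ∎

**Lemma 3.** For the RM profile of rate $R=R(r,n)$ and every $m$,

$$\big|\tilde D_m/N-\delta_R(m/N)\big|\le11/\sqrt n.$$

*Proof.* Split $[N]$ into $2^k$ consecutive blocks of equal length. On each block, $\mathcal A$ is an RM profile of order between $r-k$ and $r$. The densities of these profiles average to $R$. By (3), each is within $k\sqrt{2/n}$ of $R$ when $k\le n/2$.

The set $[m]$ is a disjoint union of such blocks, with at most one for each $k$. Therefore

$$\frac{\big||\mathcal A\cap[m]|-Rm\big|}N\le\sum_{k\le n/2}2^{-k}k\sqrt{2/n}+\sum_{k>n/2}2^{-k}\le\frac5{\sqrt n}.$$

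So the $j$th sum in (12), divided by $N$, is within $10/\sqrt n$ of $\gamma(m/N)-\gamma(j/N)$. Restricting $v$ to multiples of $1/N$ changes $\delta_R(m/N)$ by at most $1/N$. ∎

### B. Cyclic Symmetry

Row $i$ of $\boldsymbol G_B$ is the coefficient vector of $(1+\zeta)^{i-1}$. At length $B=2^k$, the code $\mathcal T_a$ is therefore the ideal generated by $(1+\zeta)^a$ in

$$\mathbb F_2[\zeta]/(\zeta^B+1)=\mathbb F_2[\zeta]/\big((1+\zeta)^B\big).$$

These are all the ideals of this ring, so $\mathcal T_0,\dots,\mathcal T_B$ are exactly the binary cyclic codes of length $B$. This description is classical [23], and cyclic shifts were used in [24] to study PAC codes. Here it solves an optimization over all subspaces.

**Lemma 4.** Let $\rho\in[0,1]$ and $0\le b\le B=2^k$. Every subspace $\mathcal V$ with $\mathcal T_b\subseteq\mathcal V\subseteq\mathbb F_2^B$ satisfies

$$\rho(\dim\mathcal V-\dim\mathcal T_b)-\big(\iota(\mathcal V)-\iota(\mathcal T_b)\big)\le B\,\delta_\rho(b/B).$$

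*Proof.* Up to an additive constant, the left side is $\psi(\mathcal V)=h(\mathcal V)-(1-\rho)\dim\mathcal V$. By Lemma 1,

$$\psi(\mathcal V_1+\mathcal V_2)+\psi(\mathcal V_1\cap\mathcal V_2)\ge\psi(\mathcal V_1)+\psi(\mathcal V_2).$$

Among subspaces containing $\mathcal T_b$, the sum of two maximizers of $\psi$ is therefore a maximizer. So there is a unique largest maximizer.

The cyclic shift preserves $\mathcal T_b$. It also preserves $\psi$, because the channel uses are i.i.d. The largest maximizer is thus cyclic, and equals $\mathcal T_a$ for some $a\le b$. For this subspace, the left side is

$$\rho(b-a)-\sum_{i=a+1}^bI_B^{(i)}\le B\delta_\rho(b/B).\qquad∎$$

### C. Reed–Muller Codes on a Vector Channel

Fix $b\ge1$ and $r\ge0$. Consider a memoryless channel that maps $x\in\mathbb F_2^b$ to $(\Omega,x+Z)$, where the pair $(\Omega,Z)$ is independent of $x$. For a subspace $V\subseteq\mathbb F_2^b$, let $\kappa(V)$ be the mutual information of one use with input uniform on $V$.

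In the *experiment* $(V,\nu)$, the input $X=(X_z)_{z\in\mathbb F_2^\nu}$ is a uniformly random polynomial map $\mathbb F_2^\nu\to V$ of degree at most $r$, and $Y$ is the output. Write $Y_{\sim z}$ for the outputs at all points except $z$. For a nonzero linear functional $\ell$ on $V$, define

$$f=\mathbb E\big[(-1)^{\ell(X_0)}\mid Y_{\sim0}\big],\qquad q_\nu(\ell)=\mathbb Ef^2.$$

The next lemma is a vector form of the nesting argument of [12]–[15].

**Lemma 5.** Let $\nu\ge1$. If $q_\nu(\ell)>2^{-b}$, then $1-q_{\nu+6b}(\ell)\le2^{-2b}$.

*Proof.* Write $q=q_\nu(\ell)$ and $q'=q_{\nu+1}(\ell)$, and work in the experiment $(V,\nu+1)$. Let $\phi=(-1)^{\ell(X_0)}f$. By linearity of the code,

$$\phi=\frac{\sum_c(-1)^{\ell(c_0)}\prod_{z\ne0}p(Z_z+c_z\mid\Omega_z)}{\sum_c\prod_{z\ne0}p(Z_z+c_z\mid\Omega_z)},$$

where $c$ runs over the codewords and $p$ is the law of $Z$ given $\Omega$. Thus $\phi$ is a function of the independent noise pairs $(\Omega_z,Z_z)$, $z\ne0$. Also $\mathbb E\phi=\mathbb E\phi^2=q'$, so $\operatorname{Var}\phi=q'(1-q')$.

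For a linear hyperplane $\mathcal H\subset\mathbb F_2^{\nu+1}$, define $f_{\mathcal H}$ and $\phi_{\mathcal H}$ in the same way from the outputs in $\mathcal H\setminus\{0\}$. Restriction to $\mathcal H$ gives a copy of the experiment $(V,\nu)$. By the tower property,

$$\mathbb E(\phi-\phi_{\mathcal H})^2=\mathbb E(f-f_{\mathcal H})^2=q'-q.$$

Let $\phi=\sum_{\mathcal K}\phi^{\mathcal K}$ be the orthogonal Efron–Stein decomposition [25], indexed by sets $\mathcal K$ of nonzero points. The projection of $\phi$ onto functions of the noise in $\mathcal H\setminus\{0\}$ is $\sum_{\mathcal K\subseteq\mathcal H}\phi^{\mathcal K}$. Since $\phi_{\mathcal H}$ is such a function,

$$q'-q\ge\sum_{\mathcal K\not\subseteq\mathcal H}\mathbb E(\phi^{\mathcal K})^2.$$

A nonempty $\mathcal K$ lies in a uniformly random $\mathcal H$ with probability less than $\frac12$. Averaging over $\mathcal H$ gives $q'-q\ge\frac12q'(1-q')$, that is, $q\le q'(1+q')/2$. Hence

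$$\frac{1-q}q\ge\frac{(1-q')(2+q')}{q'(1+q')}\ge\frac32\cdot\frac{1-q'}{q'}.$$

After $6b$ such steps, $1-q_{\nu+6b}(\ell)\le2^b(2/3)^{6b}\le2^{-2b}$. ∎

We now remove decodable functionals one at a time, as is done for two users in [16].

**Proposition 2.** Let $\nu\ge1$ and $\rho=R(r,\nu)$. In the experiment $(\mathbb F_2^b,\nu)$,

$$2^{-\nu}H(X\mid Y)\le\max_{V}\{\rho\dim V-\kappa(V)\}+2+\frac{3b^3}{\sqrt\nu},$$

where $V$ ranges over the subspaces of $\mathbb F_2^b$.

*Proof.* For $\lambda\ge\nu$, let $\eta(V,\lambda)=2^{-\lambda}I(X;Y)$ in the experiment $(V,\lambda)$. Each half of the experiment $(V,\lambda+1)$ is a copy of $(V,\lambda)$. Since the channel is memoryless, mutual information is subadditive over the halves, and $\eta(V,\lambda)$ is nonincreasing in $\lambda$. For each $(V,\lambda)$, one of two cases occurs.

*Case 1: $q_\lambda(\ell)\le2^{-b}$ for all $\ell\ne0$.* This includes $V=\{0\}$. By Jensen's inequality and Parseval's identity,

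$$I(X_0;Y_{\sim0})\le\log\mathbb E\Big[|V|\sum_{x\in V}\Pr(X_0=x\mid Y_{\sim0})^2\Big]=\log\Big(1+\sum_{\ell\ne0}q_\lambda(\ell)\Big)\le1.$$

By translation invariance, the same holds at every point. In any ordering of the points,

$$I(X;Y_z\mid Y_{<z})=I(X_z;Y_z,Y_{<z})-I(X_z;Y_{<z})\ge\kappa(V)-1.$$

Summing over $z$ gives

$$\eta(V,\lambda)\ge\kappa(V)-1.\tag{13}$$

*Case 2: $q_\lambda(\ell)>2^{-b}$ for some $\ell\ne0$.* Pass to the experiment $(V,\lambda')$ with $\lambda'=\lambda+6b$. Lemma 5 and $h_2(p)\le2\sqrt{p(1-p)}$ give

$$H(\ell(X_0)\mid Y)\le\mathbb E\sqrt{1-f^2}\le2^{-b},$$

and again the same holds at every point. The word $\ell(X)$ is uniform on $\mathrm{RM}(r,\lambda')$. Given this word, $X$ is a known translate of the input of the experiment $(\ker\ell,\lambda')$. The chain rule $I(X;Y)=I(\ell(X);Y)+I(X;Y\mid\ell(X))$ now gives

$$\eta(V,\lambda)\ge\eta(V,\lambda')\ge R(r,\lambda')-2^{-b}+\eta(\ker\ell,\lambda').\tag{14}$$

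Start from $(\mathbb F_2^b,\nu)$ and apply (14) until Case 1 occurs. This takes $j\le b$ steps and ends at a subspace $V$ of dimension $b-j$. All values of $\lambda'$ are at most $\nu+6b^2$, so (3) gives $R(r,\lambda')\ge\rho-3b^2/\sqrt\nu$. With (13),

$$\eta(\mathbb F_2^b,\nu)\ge\kappa(V)-1+j\big(\rho-3b^2/\sqrt\nu-2^{-b}\big).$$

The result follows from $2^{-\nu}H(X\mid Y)=\rho b-\eta(\mathbb F_2^b,\nu)$ and $b2^{-b}\le1$. ∎

### D. The Entropy Profile and the Exponent

**Theorem 3.** Let $\mathcal C$ have the RM profile of order $r$, where $0\le r\le n$, and let $R=R(r,n)$. The following hold on every BMS channel and for every $m\in[N]$.

(a) For every precoder, $\bar D_m/N\ge\delta_R(m/N)-11n^{-1/2}$.

(b) For $\mathcal C=\mathrm{RM}(r,n)$, $\ \bar D_m/N\le\delta_R(m/N)+13n^{-1/6}$.

(c) For every precoder of memory at most $2^p$, where $p\in[n]$,

$$\bar D_m/N\le\delta_R(m/N)+13n^{-1/6}+9(p/n)^{1/3}.$$

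*Proof.* Part (a) follows from Theorem 2 and Lemma 3.

*Part (b).* Let $B=2^k$ be the largest power of two not exceeding $n^{1/6}$, and let $\nu=n-k\ge n/2$. Split $u$ into $B$ consecutive blocks $u^{(1)},\dots,u^{(B)}$ of length $2^\nu$, and set $c_a=u^{(a)}\boldsymbol G_{2^\nu}$. Since $\boldsymbol G_N=\boldsymbol G_B\otimes\boldsymbol G_{2^\nu}$, the word $u\boldsymbol G_N$ consists of the $2^\nu$ disjoint groups

$$(c_{1,z},\dots,c_{B,z})\boldsymbol G_B,\qquad z\in\mathbb F_2^\nu.$$

First let $m=b2^\nu$ with $1\le b\le B$. The code $\mathcal T_m$ is defined by $c_1=\dots=c_b=0$. In $\mathcal C_m$, each $c_a$ with $a\le b$ lies in an RM code of order $r-k+\mathrm{wt}(a-1)\le r$. So $\mathcal C_m$ is contained in the code $\mathcal C'$ defined by $c_1,\dots,c_b\in\mathrm{RM}(r,\nu)$. By Lemma 1 and (7),

$$\bar D_m\le h(\mathcal C')-h(\mathcal T_m)=H(c_1,\dots,c_b\mid Y),\tag{15}$$

where the input is uniform on $\mathcal C'$.

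Multiply the received bits of each group by $\boldsymbol G_B^{-1}$. The last $B-b$ coordinates are masked by the independent uniform bits $c_{b+1,z},\dots,c_{B,z}$ and can be discarded. What remains is the experiment $(\mathbb F_2^b,\nu)$, with $\Omega=P_1^B$ and with $Z$ equal to the first $b$ coordinates of $E_1^B\boldsymbol G_B^{-1}$.

A subspace $V\subseteq\mathbb F_2^b$ corresponds to the length-$B$ code $\mathcal V=\{v\boldsymbol G_B:v_1^b\in V\}$, which contains the length-$B$ code $\mathcal T_b$. By (7),

$$\dim V=\dim\mathcal V-\dim\mathcal T_b,\qquad \kappa(V)=\iota(\mathcal V)-\iota(\mathcal T_b).$$

Thus Lemma 4 bounds the maximum in Proposition 2 by $B\delta_\rho(b/B)$, where $\rho=R(r,\nu)$. From (15),

$$\frac{\bar D_m}N\le\delta_\rho(m/N)+\frac2B+\frac{3B^2}{\sqrt\nu}.$$

This also holds for $m=0$.

For general $m$, round down to a multiple of $2^\nu$. This changes each of $\bar D_m/N$ and $\delta_\rho(m/N)$ by at most $1/B$. By (3) and Lemma 2, replacing $\rho$ by $R$ costs at most $k/(2\sqrt\nu)$. The total error is at most

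$$\frac4B+\frac{3B^2+k/2}{\sqrt\nu}\le\big(8+3.5\sqrt2\big)n^{-1/6}\le13n^{-1/6}.$$

*Part (c).* Let $\mathcal R=\mathrm{RM}(r,n)$, and let $\Delta$ be the rank of the submatrix of $\boldsymbol\Theta$ with rows in $\mathcal A$ and columns in $\mathcal F$. Then $\dim(\mathcal C+\mathcal R)=\dim\mathcal R+\Delta$. By Lemma 1,

$$h(\mathcal C+\mathcal T_m)\le h(\mathcal C+\mathcal R+\mathcal T_m)\le h(\mathcal R+\mathcal T_m)+\Delta.$$

By (8) and part (b), it remains to bound $\Delta$.

Put $\tau=\lceil p^{1/3}n^{1/6}\rceil$. Write $i-1=a2^p+d$ with $0\le d<2^p$, and call $i$ *typical* if $|\mathrm{wt}(d)-p/2|\le\tau$ and $a\not\equiv-1\pmod{2^\tau}$. By Chebyshev's inequality, the fraction of atypical indices is at most $p/(4\tau^2)+2^{-\tau}$.

Suppose that $i\in\mathcal A$ and $j\in\mathcal F$ are typical and $\Theta_{ij}\ne0$. The quotient of $j-1$ by $2^p$ is $a$ or $a+1$, and so has weight at least $\mathrm{wt}(a)-\tau$. Hence $\mathrm{wt}(j-1)\ge\mathrm{wt}(i-1)-3\tau$. This forces

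$$n-r\le\mathrm{wt}(i-1)<n-r+3\tau,$$

which holds for at most $3\tau N/\sqrt n$ indices $i$. These rows, together with the atypical rows and columns, cover all nonzero entries of the submatrix. Using $2^{-\tau}\le2p/\tau^2$,

$$\frac\Delta N\le\frac p{4\tau^2}+2^{-\tau}+\frac{3\tau}{\sqrt n}\le9(p/n)^{1/3}.\qquad∎$$

**Corollary 1.** Fix a BMS channel, and suppose that $R(r_n,n)\to R$. For codes with these RM profiles and precoders of memory $N^{o(1)}$,

$$\sup_{0\le w\le1}\Big|\frac{\bar D_{\lfloor wN\rfloor}}N-\delta_R(w)\Big|\to0\qquad\text{and}\qquad\frac{D^*}N\to\Lambda(W,R).$$

For the dRM ensemble, both limits hold in probability.

*Proof.* For the first claim, use Lemma 2 and Theorem 3 with $p=o(n)$. For the second, use Lemmas 2 and 3, Theorem 2 and Markov's inequality. ∎

This answers the question in [4, Sec. V-B]. We can now state the main result.

**Theorem 4.** Let $W$ be a noisy BMS channel, let $R(r_n,n)\to R\in(0,1)$, and let $0<\varepsilon<1$. Consider codes of length $N=2^n$ with the RM profile of order $r_n$. Then $\Lambda=\Lambda(W,R)$ is positive, and the following hold for all sufficiently large $n$.

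(a) For every precoder, if $L\le2^{(\Lambda-\varepsilon)N}$, then

$$P_{\rm SCL}(L)\ge1-e^{-\varepsilon^2N/150}.$$

(b) For RM codes, and more generally for any sequence of precoders of memory $N^{o(1)}$, if $L\ge2^{(\Lambda+\varepsilon)N}$, then

$$P_{\rm ML}\le P_{\rm SCL}(L)\le\big(1+e^{-\varepsilon^2N/150}\big)P_{\rm ML}.$$

The same holds for a fraction $1-o(1)$ of the dRM ensemble.

*Proof.* Positivity is part of Lemma 2. Put $t=0.99\,\varepsilon N$.

By Theorem 3(a) and Lemma 2, $D^*\ge(\Lambda-o(1))N$ uniformly over precoders. Part (a) follows from Theorem 1(c) and (5).

In the setting of (b), Corollary 1 and Theorem 1(b) give $P_{\rm loss}(L)\le Ne^{-t^2/(36N)}$. By (5), it suffices to show that $P_{\rm ML}\ge e^{-o(N)}$.

The last $2^{r_n}$ indices belong to $\mathcal A$, so $\mathcal T_{N-2^{r_n}}\subseteq\mathcal C$ for every precoder. In particular, $\mathcal C$ contains row $N-2^{r_n}+1$ of $\boldsymbol G_N$, which has weight $d=2^{n-r_n}$. If $E_i=1$ throughout the support of this row, then adding the row to the transmitted word gives a codeword that is at least as likely. Thus $P_{\rm ML}\ge\frac12(\mathbb EP_1)^d$. Since $R>0$, we have $r_n\to\infty$ and $d=o(N)$. ∎

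*Remark 2.* For $R<I(W)$, RM codes have $P_{\rm ML}\to0$ [15]. Their limiting block error probability under SCL decoding therefore jumps from one to zero as $N^{-1}\log L$ crosses $\Lambda$. Part (b) is multiplicative, so it also covers the rare events that a bound on the mean cannot capture.

*Remark 3.* Decoding permuted copies of the output does not lower the exponent of RM codes. There are only $2^{O(n^2)}$ affine permutations. If $L\le2^{(\Lambda-\varepsilon)N}$, then Theorem 1(c) and a union bound show that the transmitted word appears in any of the resulting lists with probability $e^{-\Omega(N)}$.

## V. A Numerical Example

The slopes of $\gamma$ lie in $[R-1,R]$. Hence, for every power of two $B$,

$$0\le\Lambda(W,R)-\max_{0\le b\le B}\frac1B\sum_{i=1}^b\big(R-I_B^{(i)}\big)\le\frac{R(1-R)}B.\tag{16}$$

So density evolution computes the exponent to any prescribed accuracy.

Take $R=\frac12$ and the BEC with erasure probability $0.48$, the setting simulated in [4]. For $B=16$, the maximum in (16) is $\gamma(3/8)=0.1418\ldots$. A finer grid gives $\gamma(51/128)=0.1508\ldots$. Therefore

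$$0.150\le\Lambda\le0.158.$$

The point $51/128$ is close to the peak at $w\approx0.4$ observed in [4].

For comparison, the converse of [11] corresponds to the single point $w=\frac12$, where $\gamma(\frac12)=\frac12(R-I(W^-))=0.1148$. The upper bound of [4] gives $D^*\le\sum_{i\in\mathcal A}(1-I_N^{(i)})$. The bit-channel capacities form a convergent martingale, and $\mathcal A$ has limiting density $R$ on every dyadic interval. That bound is therefore $(R(1-I(W))+o(1))N$, which gives the exponent $0.24$.

## VI. Conclusion

On every BMS channel, the largest of the entropies $\bar D_m$ determines the logarithm of the list size needed to keep the correct path, up to $O(\sqrt{N\log N})$. For constant-rate RM codes, almost all dRM codes, and RM-profile PAC codes of memory $N^{o(1)}$, this list size is $2^{(\Lambda(W,R)+o(1))N}$. No precoder with the RM profile has a smaller exponent.

The estimates concern long codes, and their constants are too large to predict performance with short lists at practical lengths. We have not determined whether some precoder of long memory needs a larger exponent. It also remains open whether the error $n^{-1/6}$ in Theorem 3(b) can be reduced to $n^{-1/2}$.
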